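# TSoftmax: Encrypted Training at Constant Amortized Cost per Step without Domain Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a classifier under homomorphic encryption requires a polynomial substitute for the softmax, whose inputs grow during training. HETAL and later methods approximate the softmax on a wide domain, at a cost at least logarithmic in its width. We ask whether a training step must become more expensive as training gets longer. For an approximation that sees only the current logits, it must: we prove that keeping Nesterov's $1/T^2$ rate for $T$ steps takes $\Omega(T\log T)$ multiplications. We then present **TSoftmax**, an arithmetic circuit that carries state between steps and has no approximation domain. With it, $T$ steps take $O(T)$ multiplications and depth for any fixed number of classes. Full-batch training satisfies the classical bound for the exact cross-entropy loss, with the same constant and no approximation term. Logarithmically many bits of precision suffice, and the method extends to random mini-batches.

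## 1 Introduction

In encrypted transfer learning, a client extracts features with a public model and encrypts them, and a server trains a classification layer on the ciphertexts. HETAL (Lee et al., 2023) made this practical using the CKKS homomorphic encryption (HE) scheme and Nesterov's accelerated gradient method (NAG).

Its authors observed that the logits keep growing during training, and pass 100 on MNIST within a few hundred steps. A polynomial approximation is useless outside its domain, and the server cannot see when the logits leave it. They therefore widened the domain to $[-128,128]$ by subtracting an approximate maximum and applying domain extension (Cheon et al., 2022).

Later algorithms evaluate the softmax faster and more accurately (Cho et al., 2024; Li et al., 2026), again on a domain fixed in advance. Zhou et al. (2026) proved convergence guarantees for encrypted gradient descent, up to a residual error set by the polynomial approximation. In all these approaches, a wider range or a smaller error requires a larger circuit at every step.

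In this paper, we ask whether that growth is necessary. The logits of a training run travel far, but they travel slowly, and NAG can absorb errors that are proportional to their recent motion. We use these two facts to remove the cost of both range and accuracy. Let $c$ be the number of classes. We obtain the following results.

- We propose $\mathsf{TSoftmax}$, which follows the softmax of any sequence of vectors with bounded increments. It uses $O(1)$ amortized vector operations per step, however large the vectors become (Theorem 1).
- We prove that full-batch NAG with $\mathsf{TSoftmax}$ satisfies the same convergence bound as NAG with the exact softmax, at every step. The softmax costs $O(\sqrt{\log c})$ amortized operations per step. No parameter depends on the data, the number of steps, or the target accuracy (Theorem 2).
- We extend the guarantee to fixed-point noise and to random mini-batches (Propositions 3 and 4).
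- We show that state is necessary. An approximation applied to the current logits needs depth $\Omega(\log t)$ at step $t$, even for two classes (Theorem 5). No improvement to the evaluation of a single softmax can therefore match Theorem 2.

These results are asymptotic. We have not implemented the circuit, and we claim no speedup at the run lengths reported for HETAL.

## 2 Preliminaries

### 2.1 Transfer learning

Let $X\in\mathbb R^{N\times f}$ have rows $x_i$, scaled by the client so that $\|x_i\|_2\le1$. A bias is treated as one of the features. Let $Y\in\mathbb R^{N\times c}$ hold the one-hot labels, with $c\ge2$. We write $\mathrm{lse}(z)=\ln\sum_k e^{z_k}$ and $\sigma=\nabla\mathrm{lse}$ for the softmax, which acts on matrices row by row. The loss of $W\in\mathbb R^{c\times f}$ is
$$\mathcal L(W)=\frac1N\sum_i\big(\mathrm{lse}(Wx_i)-\langle Y_i,Wx_i\rangle\big).$$
Unmarked norms are Euclidean or Frobenius.

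NAG starts from $W_0=V_0=0$ and $\lambda_0=1$. At step $t$ it forms the logits $Z_t=XV_t^\top$, obtains a substitute $Q_t$ for $P_t=\sigma(Z_t)$, and sets
$$G_t=\tfrac1N(Q_t-Y)^\top X,\qquad W_{t+1}=V_t-\alpha G_t,\qquad V_{t+1}=W_{t+1}+\tfrac{\lambda_t-1}{\lambda_{t+1}}(W_{t+1}-W_t).\tag{1}$$
Here $\lambda_{t+1}=(1+\sqrt{1+4\lambda_t^2})/2$. With $\lambda_{-1}=0$, we have $\lambda_t^2=\lambda_{t-1}^2+\lambda_t$ and $\frac12\le\lambda_{t+1}-\lambda_t\le1$.

For positive probability vectors $p,q$, we define
$$h(q,p)=\|\sqrt q-\sqrt p\|,\qquad \chi(q,p)=\|q-p\|_{[p]},\qquad\text{where }\|x\|_{[p]}^2=\sum_k x_k^2/p_k.$$

### 2.2 Homomorphic Encryption: Cost Model

CKKS (Cheon et al., 2017) performs approximate arithmetic on packed vectors. An *operation* is one of the following:

- an addition;
- an entrywise product $\odot$, or a product with a scalar;
- $\mathsf{Sum}$, which adds the $c$ entries of a vector.

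In HETAL's packing, an operation acts on a whole block of samples at once, and $\mathsf{Sum}$ is a masked call to its $\mathsf{SumCols}$ routine. There is no division, comparison, or data-dependent branching. The multiplicative depth and the number of bootstrappings are at most proportional to the number of operations. Arithmetic is exact except in Proposition 3.

### 2.3 Threat Model

As in HETAL, the client holds the data and the secret key, and an honest-but-curious server evaluates the training circuit.

## 3 Protocol

### 3.1 Training Protocol

$\mathsf{TSoftmax}$ has two parameters: a bound $\Delta$ on the increments of its input, and a tolerance $\kappa$. Each sample has its own instance, and the instances run in parallel slots.

> **Protocol 1.**
> 1. The client sends encryptions of $X$ and $Y$.
> 2. The server initializes $\mathsf{TSoftmax}$ with $\Delta=2+\sqrt{2\alpha\ln c}$ and $\kappa=1/8$. Every entry of $Q_0$ is $1/c$.
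> 3. The server runs (1). For $t\ge1$, it obtains $Q_t$ by feeding $Z_t$ to $\mathsf{TSoftmax}$.
> 4. The server returns the encrypted iterate selected by the stopping rule.

**Mini-batch variant.** Split the data into $m$ equal batches, and take $\Delta=2m$ and $\kappa=1/(16m^2)$. The instances are advanced only once every $m$ steps, on the inputs $Z_m,Z_{2m},\dots$. At step $t$, the server draws a batch uniformly and independently. It feeds that batch's rows of $Z_t$ to a temporary copy of their instances, and uses the resulting batch gradient in (1).

### 3.2 Security Analysis

The order of operations is independent of the data, and the protocol adds no messages to HETAL. Without early stopping, the server sees only ciphertexts and public keys, so privacy follows from the semantic security of CKKS. With early stopping, it also sees HETAL's stop signal. No logit range has to be estimated from the data.

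## 4 Algorithm

### 4.1 Softmax Tracking

One could update $\sigma(z_{t-1})$ by multiplying it by $\exp(z_t-z_{t-1})$ and normalizing. However, the errors would accumulate, and a probability that fell below the noise level could not be recovered. One could instead start from $\sigma(2^{-j}z_t)$, then square and normalize $j$ times (Cho et al., 2024). This requires $2^j$ to grow with the range of $z_t$.

We combine the two methods. The vector $2^{-j}z_t$ moves $2^j$ times more slowly than $z_t$, so we store its softmax and refresh it $2^j$ times less often. The refreshes follow the carries of a binary counter. We also store each normalizing factor, which serves as the starting guess at the next refresh.

For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{\nu(t)}$. Given $\Delta\ge1$ and $0<\kappa\le\frac12$, set
$$\varepsilon=\kappa/8,\quad b=\lceil\log_2 2\Delta\rceil,\quad \rho=\tfrac14\varepsilon e^{-2\Delta},\quad M_j=16\min\{c,\ e^{4\max(1,\,2^{-j}\Delta)}\}.$$
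Let $E_\nu$ be the Taylor polynomial of $\exp$ of degree $d(\nu)=1+b+5\nu+\lceil\log_2(1/\varepsilon)\rceil$, evaluated by Horner's rule. For reciprocals we use Goldschmidt's product
$$\mathsf{Inv}_{M,\delta}(s)=\frac1M\prod_{i=0}^{n-1}\Big(1+(1-s/M)^{2^i}\Big),\qquad n=\lceil\log_2(M^2\ln(1/\delta))\rceil.$$
It takes $O(n)$ operations, and for $s\in[1/M,M]$ it satisfies
$$s\,\mathsf{Inv}_{M,\delta}(s)=1-(1-s/M)^{2^n}\in[1-\delta,1].\tag{2}$$

> **Algorithm 1** ($\mathsf{TSoftmax}$)
>
> **Initial state:** $z_0=0$ and $q_0=\mathbf 1/c$. For all $j\ge0$, $u_j=\mathbf 1/c$ and $r_j=c$, allocated when first used.
>
> **Step $t\ge1$, on input $z_t\in\mathbb R^c$:**
> 1. $J\leftarrow b+\nu(t)$; $\ a_t\leftarrow2^{-J}(z_t-z_{t^-})$.
> 2. $v\leftarrow u_J\odot E_{\nu(t)}(a_t)$; $\ u_J\leftarrow\mathsf{Inv}_{8,1/2}(\mathsf{Sum}\,v)\,v$.
> 3. For $j=J-1,\dots,0$: $\ v\leftarrow r_j\,u_{j+1}\odot u_{j+1}$; $\ y\leftarrow\mathsf{Inv}_{M_j,1/2}(\mathsf{Sum}\,v)$; $\ u_j\leftarrow yv$; $\ r_j\leftarrow yr_j$.
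> 4. $\bar u\leftarrow\mathsf{Inv}_{4,\rho}(\mathsf{Sum}\,u_0)\,u_0$.
> 5. Output $q_t=\bar u+(1-\mathsf{Sum}\,\bar u)\,q_{t-1}$.

Line 5 gives the missing mass to the previous output. As a result, the normalization error dies out when the input stops moving.

**Theorem 1.** *Suppose that $\|z_t-z_{t-1}\|_\infty\le\Delta$ for $1\le t\le T$. Put $p_t=\sigma(z_t)$ and $h_t=h(p_t,p_{t-1})$, with $h_t=0$ for $t\le0$. For $t\le T$, the output $q_t$ is a probability vector, and:*

*(a) $|q_{t,i}/p_{t,i}-1|\le\kappa$ for every class $i$.*

*(b) There are numbers $k_n\ge0$, depending only on $\kappa$, such that*
$$\chi(q_t,p_t)\le\sum_{n\ge0}k_nh_{t-n}\qquad\text{and}\qquad\sum_{n\ge0}(n+1)k_n\le\kappa.\tag{3}$$

*(c) The first $T$ steps store $O(\log(2\Delta T))$ vectors and take*
$$O\big(T\,(\min\{\Delta,\ \log(2\Delta)\log c\}+\log(1/\kappa))\big)\ \text{operations.}$$

The proof is in Appendix A.

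### 4.2 Convergence of Training

Part (a) alone would not preserve convergence, because fixed gradient errors accumulate in accelerated methods (Devolder et al., 2014). Part (b) is stronger. It lets us charge the errors to nonnegative terms that the usual analysis of NAG discards. The same argument bounds the increments of the logits, so the hypothesis of Theorem 1 holds automatically.

**Theorem 2.** *Let $0<\alpha\le1$. For every dataset, every $T\ge1$ and every $U\in\mathbb R^{c\times f}$, Protocol 1 satisfies*
$$\mathcal L(W_T)\le\mathcal L(U)+\frac{2\|U\|^2}{\alpha(T+1)^2}.\tag{4}$$
*Its first $T$ steps take $2T$ matrix products, $O(T)$ linear combinations of weight matrices, and $O(T\sqrt{\log c})$ operations per block of samples.*

Inequality (4) is the classical bound for exact gradients (Nesterov, 1983; Beck and Teboulle, 2009), which here holds for $\alpha\le2$. No minimizer is required, so separable data are covered.

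**Proposition 3.** *Suppose that every initialization, operation and matrix product adds an arbitrary error of at most $\eta$ to each entry of its result. A scalar is stored once, and the error of copying it is charged to the product that uses it. There is an absolute constant $C$ such that, with $B=(cfNT/\alpha)^C$ and $\eta\le1/B$, all values in the first $T$ steps of Protocol 1 have size at most $B$, and (4) holds with an additional term $B\eta$.*

Thus $O(\log(cfNT/\alpha))$ bits make the additional term smaller than $T^{-2}$.

**Proposition 4.** *If $0<\alpha\le1/T$, the mini-batch variant satisfies, for every $U$,*
$$\mathbb E\,\mathcal L(W_T)\le\mathcal L(U)+\frac{2\|U\|^2}{\alpha(T+1)^2}+2\alpha T.$$
*An amortized step takes at most three batch matrix products, and $O(\log(2m)\log c)$ softmax operations per block of a batch.*

The last term is the usual effect of sampling noise. The choice $\alpha=T^{-3/2}$ gives the rate $O((1+\|U\|^2)/\sqrt T)$. The proposition does not cover the large constant learning rates of HETAL's mini-batch experiments. All three results are proved in Appendix B.

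## 5 Cost Comparison

HETAL's two matrix products use at least $c$ ciphertext multiplications and $c/2$ calls to $\mathsf{SumCols}$ per block of samples. By Theorem 2, the operation count of Protocol 1 is therefore within an absolute constant factor of that of its matrix products.

We next show that earlier approaches cannot achieve this. Call a run of (1) *memoryless* if $Q_t$ is obtained by applying a polynomial map $F_t$ to each row of $Z_t$. The map may depend on $t$, but not on the data.

**Theorem 5.** *Fix $c=2$, $f=1$, $0<\alpha\le1$ and $A\ge1$. Suppose that a memoryless run satisfies*
$$\mathcal L(W_t)\le\mathcal L(U)+A(1+\|U\|^2)/t^2$$
*for all $t\ge1$, all $U$, and all datasets of four samples. Then the following hold as $t\to\infty$.*

*(i) If $F_t$ is within $1/10$ of $\sigma$ in each entry, on a cube $[-R_t,R_t]^2$ containing all its possible inputs, then $\deg F_t=\Omega(t)$.*

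*(ii) If every $F_t$ is invariant under adding a constant to both inputs, or if every $F_t$ has outputs summing to one, then $\deg F_t=\Omega(\sqrt t)$. No accuracy assumption is needed.*

A multiplication at most doubles the degree. In either case, step $t$ needs depth $\Omega(\log t)$, and $T$ steps need $\Omega(T\log T)$ multiplications. Part (ii) covers methods that begin by subtracting a shift-equivariant approximate maximum, as HETAL does. The proof is in Appendix C.

| Softmax evaluation ($c=2$) | Needs a bound on | Multiplications for $T$ steps with guarantee (4) |
|---|---|---|
| Memoryless, as in Theorem 5 | the logits, in case (i) | $\Omega(T\log T)$ |
| $\mathsf{TSoftmax}$ | their increments (automatic) | $O(T)$ |

## 6 Related Work

**Softmax Approximation.** Cho et al. (2024) introduced normalize-and-square, which takes $(1+o(1))\log_2c\,\log_2R$ levels on a domain of width $R$. Line 3 uses their doubling identity, and their observation that intermediate normalizations can be coarse. COAST (Li et al., 2026) first computes a coarse estimate of $\mathrm{lse}$ on a declared domain. It assigns the mass missed by its reciprocal to the uniform vector, and line 5 is a variant of this device. CGF-Softmax (Park et al., 2026) replaces the normalizer by a statistical estimate. All these methods are memoryless. Multiplicative softmax updates have been used for plaintext inference (Jelčicová and Verhelst, 2022), and binary-counter schedules are classical in data structures (Bentley and Saxe, 1980).

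**Encrypted and Inexact Training.** Crockett (2020) halved the average depth per iteration of encrypted logistic regression. Zhou et al. (2026) analyzed gradient descent with polynomial surrogates, and used a barrier function to keep inputs inside the approximation interval. Their noiseless convergence theorem assumes strong convexity and retains terms for the approximation error.

In distributed optimization, Qu and Li (2020) showed that a Nesterov method can converge exactly when its errors are controlled by past motion. The damping that we exploit is related to the gradient correction studied by Shi et al. (2022). The potential functions in Appendix B are standard. Our contribution is a circuit of constant amortized cost whose errors obey (3), together with the proof that this suffices.

## 7 Conclusion

Encrypted softmax training needs no approximation domain. Keeping state between steps gives the convergence bound of exact NAG at an amortized operation count independent of the length of training, which memoryless approximations cannot do. Tuning the constants and finding the run length at which this pays off in CKKS are left for future work.

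## A Softmax tracking

Throughout this appendix, we assume the hypothesis of Theorem 1. It gives $\|a_t\|_\infty\le2^{-b}\Delta\le\frac12$.

On $[-\frac12,\frac12]$ we have $\frac12\le E_\nu\le2$. Define $\psi_\nu(x)=2^{b+\nu}(\ln E_\nu(x)-x)$ on this interval. Then $\psi_\nu(0)=0$ and, with $d=d(\nu)$,
$$|\psi_\nu'(x)|=\frac{2^{b+\nu}|x|^d}{d!\,E_\nu(x)}\le2^{b+\nu+1-d}\le\varepsilon16^{-\nu}.\tag{5}$$

Let $C(t)=\{t,t^-,(t^-)^-,\dots\}\setminus\{0\}$. Its elements $s$ have distinct values of $\nu(s)$, and satisfy $t-s<2^{\nu(s)}$. Define
$$\xi_t=\sum_{s\in C(t)}\psi_{\nu(s)}(a_s),\qquad\tilde z_t=z_t+\xi_t,\qquad\tilde p_t=\sigma(\tilde z_t).$$
By (5), $\|\xi_t\|_\infty\le\varepsilon$. Finally, let $\tau_j=2^{\max(j-b,0)}$. The register $u_j$ is written at step $t$ exactly when $\tau_j$ divides $t$.

**Lemma A.1.** *After step $t\ge0$, we have $r_j\|u_{j+1}\|^2\in[\frac12,1]$ for all $j$. Whenever $\tau_j$ divides $t$, we also have $u_j=\theta\,\sigma(2^{-j}\tilde z_t)$ for some $\theta\in[\frac12,1]$. For $t\ge1$,*
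$$q_t=\theta_t\tilde p_t+(1-\theta_t)q_{t-1}\quad\text{for some }\theta_t\in[1-\rho,1].\tag{6}$$

*Proof.* The claims hold initially. We use induction over the writes.

In line 2, $u_J$ was last written at step $t^-$, and
$$E_{\nu(t)}(a_t)=\exp\big(2^{-J}(\tilde z_t-\tilde z_{t^-})\big).$$
Thus $v$ is proportional to $\sigma(2^{-J}\tilde z_t)$. Also $\mathsf{Sum}\,v\in[\frac14,2]$, so (2) applies.

In line 3, squaring makes $v$ proportional to $\sigma(2^{-j}\tilde z_t)$. Write the new and previous values of $u_{j+1}$ as $\theta\pi$ and $\theta'\pi'$, where $\pi,\pi'$ are probability vectors. The logits defining $\pi$ and $\pi'$ differ in each entry by at most
$$2^{-j-1}(\tau_{j+1}\Delta+2\varepsilon)\le2^{-j}\tau_{j+1}\Delta\le g:=\max(1,2^{-j}\Delta).$$
Hence $\|\pi\|^2/\|\pi'\|^2\in[e^{-4g},e^{4g}]$. This ratio also lies in $[1/c,c]$, so it lies in $[16/M_j,M_j/16]$. The registers $r_j$ and $u_{j+1}$ are written at the same steps. Therefore
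$$\mathsf{Sum}\,v=r_j\|\theta'\pi'\|^2\cdot\frac{\theta^2}{\theta'^2}\cdot\frac{\|\pi\|^2}{\|\pi'\|^2}\in[2/M_j,\ M_j/4].$$
By (2), after the update we have $\mathsf{Sum}\,u_j=r_j\|u_{j+1}\|^2\in[\frac12,1]$.

Applying (2) in line 4 gives (6). ∎

Write $\mathrm{sd}_p(x)=\min_{\mu\in\mathbb R}\|\sqrt p\odot(x-\mu\mathbf 1)\|$ for the standard deviation of $x$ under $p$.

**Lemma A.2.** *If $s\in C(t)$ and $\nu=\nu(s)$, then*
$$\mathrm{sd}_{p_t}(\psi_\nu(a_s))\le2\varepsilon16^{-\nu}\sum_{n=0}^{2^{\nu+1}-2}h_{t-n}.$$

*Proof.* Put $\mu=2^{-b-\nu}(\mathrm{lse}(z_s)-\mathrm{lse}(z_{s^-}))$. Since $\mathrm{lse}$ is 1-Lipschitz in the maximum norm, $|\mu|\le\frac12$. Let $\delta_i=|a_{s,i}-\mu|$. We have $a_{s,i}-\mu=2^{-b-\nu}\ln(p_{s,i}/p_{s^-,i})$ and $b\ge1$, so
$$\delta_i\le\min\Big\{1,\ \Big|\ln\sqrt{p_{s,i}/p_{s^-,i}}\Big|\Big\}.$$
For $x,y>0$ and $l=|\ln(x/y)|$,
$$|x-y|=\max(x,y)(1-e^{-l})\ge\tfrac12\,x\min(1,l).$$
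It follows that $\|\sqrt{p_s}\odot\delta\|\le2h(p_s,p_{s^-})$. We center $\psi_\nu(a_s)$ at $\psi_\nu(\mu)$, and use (5) and $\delta_i\le1$:
$$\mathrm{sd}_{p_t}(\psi_\nu(a_s))\le\varepsilon16^{-\nu}\|\sqrt{p_t}\odot\delta\|\le\varepsilon16^{-\nu}\big(h(p_t,p_s)+2h(p_s,p_{s^-})\big).$$
The triangle inequality for $h$ finishes the proof, since $t-s^-\le2^{\nu+1}-1$. ∎

**Proof of Theorem 1.** By (6), each $q_t$ is a probability vector. Note that $p_{t-1}\le e^{2\Delta}p_t$ entrywise, and that $\varepsilon\le1/16$.

(a) By induction, $q_{t-1}\le2p_{t-1}$. Then (6) gives
$$|q_{t,i}/p_{t,i}-1|\le(e^{2\varepsilon}-1)+2\rho e^{2\Delta}\le4\varepsilon\le\kappa.$$

(b) The ratio $\tilde p_t/p_t$ equals $\exp(\xi_t)/\langle p_t,\exp(\xi_t)\rangle$. Hence
$$\chi(\tilde p_t,p_t)=\mathrm{sd}_{p_t}(\tilde p_t/p_t)\le e^{2\varepsilon}\,\mathrm{sd}_{p_t}(\xi_t).$$
By (6),
$$q_t-p_t=\theta_t(\tilde p_t-p_t)+(1-\theta_t)\big[(q_{t-1}-p_{t-1})+(p_{t-1}-p_t)\big].$$
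We have $\|x\|_{[p_t]}\le e^\Delta\|x\|_{[p_{t-1}]}$ and $\|p_{t-1}-p_t\|_{[p_t]}\le(1+e^\Delta)h_t$. Moreover, $\rho(1+e^\Delta)\le\varepsilon/4$. Writing $\chi_t=\chi(q_t,p_t)$ and applying Lemma A.2 to each term of $\xi_t$, we obtain
$$\chi_t\le\frac\varepsilon4\chi_{t-1}+\frac\varepsilon4h_t+2\varepsilon e^{2\varepsilon}\sum_{\nu\ge0}16^{-\nu}\sum_{n=0}^{2^{\nu+1}-2}h_{t-n}=:\frac\varepsilon4\chi_{t-1}+\sum_nk_n'h_{t-n}.$$
Since $\sum_{n=0}^{2^{\nu+1}-2}(n+1)\le2\cdot4^\nu$,
$$\sum_n(n+1)k_n'\le\frac\varepsilon4+\frac{16}3\varepsilon e^{2\varepsilon}\le7\varepsilon.$$
Unroll the recurrence from $\chi_0=0$. This gives (3), with $k$ the convolution of $k'$ and $((\varepsilon/4)^n)_{n\ge0}$. Indeed, $n+n'+1\le(n+1)(n'+1)$, so
$$\sum_n(n+1)k_n\le7\varepsilon(1-\varepsilon/4)^{-2}\le\kappa.$$

(c) Step $t$ takes
$$O\Big(d(\nu(t))+\log\log(1/\rho)+\sum_{j<b+\nu(t)}\log M_j\Big)$$
operations. The terms with $j<b$ sum to $O(\min\{\Delta,b\log c\})$, and each remaining term of the sum is $O(1)$. Also $\log\log(1/\rho)=O(b+\log(1/\kappa))$. The count follows from $\sum_{t\le T}\nu(t)<T$.

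Only the levels $j\le b+\log_2T$ are used. Since $t^-\in C(t-1)\cup\{0\}$, it suffices to retain the inputs $z_s$ with $s\in C(t)$ after step $t$. ∎

## B Convergence of training

### B.1 Exact arithmetic

We use the standard inequalities
$$h(q,p)^2\le\mathrm{KL}(q\|p)\le\chi(q,p)^2,\qquad\|q-p\|^2\le\tfrac12\|q-p\|_1^2\le\mathrm{KL}(q\|p).$$
The last one is Pinsker's inequality.

**Lemma B.1.** *For a probability vector $q$, the function $z\mapsto\sqrt{\mathrm{KL}(q\|\sigma(z))}$ is $\frac12$-Lipschitz.*

*Proof.* Its square is $\varphi(z)=\mathrm{lse}(z)-\langle q,z\rangle+\sum_kq_k\ln q_k$. The gradient $\sigma(z)-q$ has norm at most $\sqrt{\varphi(z)}$, and the Hessian is at most $\frac12I$. Thus $\varphi(z+y)\le(\sqrt{\varphi(z)}+\|y\|/2)^2$. ∎

When the rows of $Q_t$ are probability vectors, define
$$K_t(W)=\Big(\frac1N\sum_i\mathrm{KL}(Q_{t,i}\|\sigma(Wx_i))\Big)^{1/2},\qquad\ell_t=\mathcal L-K_t^2.$$
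Then $\ell_t$ is affine with gradient $G_t$, and $\ell_t\le\mathcal L$. By Lemma B.1, $K_t$ is $\frac12$-Lipschitz. Put $D_t=K_t(W_t)$ and $g_t=\|G_t\|\le\sqrt2$.

From now on, $\chi_t$ and $h_t$ denote the root mean squares over $i$ of $\chi(Q_{t,i},P_{t,i})$ and $h(P_{t,i},P_{t-1,i})$. By Minkowski's inequality, (3) passes to these averages.

We have $K_t(W_{t+1})\le\chi_t+\alpha g_t/2$. Using $(x+y)^2\le3x^2+\frac32y^2$ and $\alpha\le1$, we get
$$\mathcal L(W_{t+1})=\ell_t(V_t)-\alpha g_t^2+K_t(W_{t+1})^2\le\ell_t(V_t)-\tfrac58\alpha g_t^2+3\chi_t^2.\tag{7}$$

**Lemma B.2.** *Suppose that $\chi_t\le\sum_nk_nh_{t-n}$ for $t\le T$, where $k_n\ge0$ and $\sum_n(n+1)k_n\le\frac18$. Then, both for $w_t=1$ and for $w_t=\lambda_t$,*
$$3\sum_{t=0}^Tw_t^2\chi_t^2\le\sum_{t=1}^Tw_{t-1}^2\Big(D_t^2+\frac\alpha8g_{t-1}^2\Big).$$

*Proof.* Note that $\chi_0=0$. Let $\|x\|_w^2=\sum_{t=1}^Tw_t^2x_t^2$. Since $w_{t+n}\le(n+1)w_t$, a delay of $n$ steps increases this norm by a factor of at most $n+1$. Hence $\|\chi\|_w\le\frac18\|h\|_w$.

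Apply the triangle inequality along $P_t,\ Q_t,\ \sigma(XW_t^\top),\ P_{t-1}$, with Lemma B.1 for the last pair. This gives
$$h_t\le\chi_t+D_t+\tfrac\alpha2g_{t-1}.$$
Therefore $\|\chi\|_w\le\frac17\|(D_t+\frac\alpha2g_{t-1})_t\|_w$. Squaring and using $w_t\le2w_{t-1}$ yields
$$3\|\chi\|_w^2\le\frac{24}{49}\sum_{t=1}^Tw_{t-1}^2\Big(D_t^2+\frac{\alpha^2}4g_{t-1}^2\Big),$$
which implies the claim. ∎

**Lemma B.3.** *In Protocol 1, every entry of $Z_t-Z_{t-1}$ has size at most $\sqrt2+\sqrt{2\alpha\ln c}<\Delta$.*

*Proof.* Suppose that this holds for $1\le t\le T$, where $T\ge0$. Then Theorem 1 and Lemma B.2 apply up to step $T$. Define
$$\mathcal E_t=\mathcal L(W_t)+\frac{\|W_t-W_{t-1}\|^2}{2\alpha},\qquad W_{-1}=0.$$
We have
$$\ell_t(V_t)=\mathcal L(W_t)-D_t^2+\langle G_t,V_t-W_t\rangle,$$
$$\frac{\|W_{t+1}-W_t\|^2}{2\alpha}=\frac{\|V_t-W_t\|^2}{2\alpha}-\langle G_t,V_t-W_t\rangle+\frac\alpha2g_t^2.$$
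Combine these with (7) and $\|V_t-W_t\|\le\|W_t-W_{t-1}\|$:
$$\mathcal E_{t+1}\le\mathcal E_t+3\chi_t^2-D_t^2-\tfrac\alpha8g_t^2.\tag{8}$$
Summing and applying Lemma B.2 with $w_t=1$ gives $\mathcal E_{T+1}\le\mathcal E_0=\ln c$. Since $\mathcal L\ge0$,
$$\|V_{T+1}-V_T\|\le\|W_{T+1}-W_T\|+\alpha g_T\le\sqrt{2\alpha\ln c}+\sqrt2.$$
As $\|x_i\|\le1$, the claim holds at step $T+1$. ∎

**Proof of Theorem 2.** By Lemma B.3, Theorem 1 applies at all steps. Part (c) gives the operation count.

Let $S_t=\lambda_tV_t-(\lambda_t-1)W_t$. From (1),
$$S_{t+1}=S_t-\alpha\lambda_tG_t,\qquad\lambda_t^2V_t=\lambda_{t-1}^2W_t+\lambda_tS_t.$$
Since $\ell_t$ is affine and $\ell_t(U)\le\mathcal L(U)$,
$$\lambda_t^2\ell_t(V_t)\le\lambda_{t-1}^2\big(\mathcal L(W_t)-D_t^2\big)+\lambda_t\big(\mathcal L(U)+\langle G_t,S_t-U\rangle\big).$$
Define
$$\Phi_t=\lambda_{t-1}^2\big(\mathcal L(W_t)-\mathcal L(U)\big)+\frac{\|S_t-U\|^2}{2\alpha}.$$
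Multiply (7) by $\lambda_t^2$, insert the last inequality, and expand $\|S_{t+1}-U\|^2$. The inner products cancel, leaving
$$\Phi_{t+1}\le\Phi_t+3\lambda_t^2\chi_t^2-\lambda_{t-1}^2D_t^2-\tfrac\alpha8\lambda_t^2g_t^2.\tag{9}$$
Sum over $t<T$ and apply Lemma B.2 with $w_t=\lambda_t$. We obtain $\Phi_T\le\Phi_0=\|U\|^2/(2\alpha)$. Finally, $\lambda_{T-1}\ge(T+1)/2$ gives (4). ∎

### B.2 Fixed-point noise

**Proof of Proposition 3.** Write $O^*(\eta)$ for a quantity bounded by $(cfNT/\alpha)^{O(1)}\eta$, with an absolute exponent. A large choice of $C$ makes all such quantities below small. We use induction on the steps, assuming that the computed logits so far have increments at most $\Delta$. Define $a_t$ and $\tilde z_t$ from these logits by the exact formulas.

*The softmax circuit.* For a positive vector $\pi$, let
$$\mathrm{err}(u,\pi)=\inf_{\theta>0}\|u/\theta-\pi\|_\infty/\|\pi\|_\infty.$$
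This is unchanged by positive scaling of either argument. While it is at most $\frac12$, it has three further properties:

- Squaring both arguments multiplies it by at most 3.
- Multiplying both by a vector with entries in $[\frac12,2]$ multiplies it by at most 4.
- Adding $y$ to $u$ increases it by at most $2\|y\|_\infty/\|u\|_\infty$.

Let $H=b+\lfloor\log_2T\rfloor$ and $\zeta_j=17^{H+1-j}\eta_0$, for a suitable $\eta_0=c^{O(1)}\eta$. Then $\zeta_0=O^*(\eta)$. We claim that each value written to $u_j$ satisfies
$$\mathrm{err}(u_j,\sigma(2^{-j}\tilde z_t))\le\zeta_j.$$
We also claim that $\mathsf{Sum}\,u_j$ and $r_j\|u_{j+1}\|^2$ lie in $[0.49,1.01]$ after $u_j$ and $r_j$, respectively, are written.

Assume these claims for earlier writes. The calculation in Lemma A.1 then places the argument of each $\mathsf{Inv}_{M,\delta}$ in $[1.5/M,M/2]$. Here $M\le16c$ and $2^n=c^{O(1)}$, so $\mathsf{Inv}$ is evaluated with error $2^{O(n)}\eta=c^{O(1)}\eta$. Horner's rule on $[-0.6,0.6]$ has error $O(\eta)$. The scalars $r_j,y$ and the maximum norms of $u_j,v$ lie between $c^{-O(1)}$ and $c^{O(1)}$. Thus (2) restores the two interval bounds, and the fresh noise adds at most $\eta_0$ to $\mathrm{err}$.

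A value written in line 3 therefore has error at most $3\zeta_{j+1}+\eta_0$. Line 2 reads a value that is either initial or was written in line 3, because $t^-=0$ or $\nu(t^-)>\nu(t)$. Its result has error at most
$$4(3\zeta_{j+1}+\eta_0)+\eta_0\le\zeta_j.$$
This proves the claims.

Consequently, $\|\bar u-\theta_t\tilde p_t\|_1=O^*(\eta)$ for some $\theta_t\in[1-\rho,1]$. Define $q_t$ exactly by (6), with these $\theta_t$. That recurrence is a contraction, so the computed outputs are within $O^*(\eta)$ of $q_t$. The proofs of Theorem 1(a) and (b) used the circuit only through (6), so they apply to $q_t$.

*The training loop.* Define $G_t,\ell_t,K_t$ from these exact probability vectors, and let $W_t,V_t$ be the computed iterates. They satisfy (1) up to $O^*(\eta)$. Replacing the computed logits by $XV_t^\top$ changes each softmax entry by a factor $1+O^*(\eta)$. By (a), it changes $\chi_t$ and $h_t$ by $O^*(\eta)$.

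We have $g_t\le\sqrt2$ and $\chi_t\le1$. By (1), the quantities $\|W_t\|,\|V_t\|,\|S_t\|,D_t$ are all $O(T^3)$. Hence Lemma B.2 and (8) hold up to $O^*(\eta)$, and (9) holds up to $(1+\|U\|)O^*(\eta)$.

Summing (8) gives $\mathcal E_{t+1}\le\ln c+O^*(\eta)$. The margin $2-\sqrt2$ in Lemma B.3 now closes the induction. This energy bound also proves the proposition when $\|U\|\ge(T+1)\sqrt{\ln c}$. For smaller $U$, it follows by summing (9). The bounds above show that all intermediate values have polynomial size. ∎

### B.3 Mini-batches

**Proof of Proposition 4.** Write $t=lm+r$ with $0\le r<m$. Let $Q_t$ be the output that all the instances would give on input $Z_t$, after the inputs $Z_m,\dots,Z_{lm}$. It is determined before the batch of step $t$ is drawn. The batch gradient $\hat G_t$ thus has conditional mean $G_t$.

Inductively, $\|\hat G_t\|\le\sqrt2$. Hence $\|V_{t+1}-V_t\|\le\sqrt2\,\alpha(t+2)\le\sqrt2$ for $t\le T-2$. The inputs to each instance therefore have increments at most $2m=\Delta$, and Theorem 1 gives
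$$\chi_t\le k_0\,h(P_t,P_{lm})+\sum_{n=1}^lk_n\,h(P_{(l-n+1)m},P_{(l-n)m}).$$
Here $h$ is again a root mean square over the rows.

The distance multiplying $k_n$ is at most the sum of $h_{t-i}$ over the nonnegative $i$ in $[(n-1)m,(n+1)m)$. The numbers $i+1$ in this range sum to at most $2m^2(n+1)$. Since $2m^2\kappa=\frac18$, Lemma B.2 holds for every sequence of batches, with $g_t=\|\hat G_t\|$.

Repeating the derivation of (9) adds the term
$$\big\langle\hat G_t-G_t,\ \alpha\lambda_t^2\hat G_t-\lambda_t(S_t-U)\big\rangle.$$
Its conditional mean is $\alpha\lambda_t^2\,\mathbb E\|\hat G_t-G_t\|^2\le2\alpha\lambda_t^2$. Summing, taking expectations, and dividing by $\lambda_{T-1}^2$ proves the bound.

In each round of $m$ steps, we advance $m$ batches once and evaluate $m$ temporary copies. The operation count follows from Theorem 1(c). ∎

## C Memoryless approximations

We use Bernstein's inequality: a real polynomial $s$ with $|s|\le M$ on $[-R,R]$ satisfies $|s'(z)|\le M\deg s/\sqrt{R^2-z^2}$ for $|z|<R$.

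**Lemma C.1.** *Let $R\ge50$ and $M=\max_{[-R,R]}|s|>0$. If two values of $s$ on $[-25,25]$ differ by at least $M/4$, then $\deg s\ge R/240$.*

*Proof.* By the mean value theorem, $|s'|\ge M/200$ somewhere in $[-25,25]$. Apply Bernstein's inequality at that point. ∎

**Proof of Theorem 5.** Call the two classes $+$ and $-$. For $0<\gamma\le1/24$, take the samples
$$(1,+),\quad(\gamma,+),\quad(\gamma,+),\quad(\gamma,-).$$
Let $\omega_t$ and $v_t$ be the first entry minus the second entry of $W_t$ and $V_t$, respectively. The loss depends only on this difference:
$$4\mathcal L(\omega)=\ln(1+e^{-\omega})+2\ln(1+e^{-\gamma\omega})+\ln(1+e^{\gamma\omega}).$$
Its derivative is negative at $\omega=(\ln2)/\gamma$. At $\omega=1/\gamma$ we have $4\mathcal L'\ge0.19\gamma-e^{-1/\gamma}>0$. Thus the minimizer satisfies $\ln2\le\gamma\omega^*\le1$. On $[0,2/\gamma]$,
$$\mathcal L''\ge\frac34\gamma^2\frac{e^2}{(1+e^2)^2}\ge\frac{\gamma^2}{16}.$$

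Take $U=(\omega^*/2,-\omega^*/2)^\top$, so that $1+\|U\|^2\le\gamma^{-2}$. For $t\ge2$ and $k\in\{t-1,t,t+1\}$, the hypothesis gives
$$\mathcal L(\omega_k)-\mathcal L(\omega^*)\le4A/(\gamma t)^2.$$
Put $\delta=12\sqrt A/(\gamma^2t)$, and suppose that $\delta\le1/(20\gamma)$. Then
$$\mathcal L(\omega^*\pm\delta)-\mathcal L(\omega^*)\ge\gamma^2\delta^2/32>4A/(\gamma t)^2.$$
By convexity, $|\omega_k-\omega^*|\le\delta$. Using (1), we conclude that
$$|v_t-\omega^*|\le3\delta,\qquad|\omega_{t+1}-v_t|\le4\delta,\qquad v_t\ge\frac1{2\gamma}.\tag{10}$$
Let $s(z)$ be the first output of $F_t(z/2,-z/2)$ minus the second. Its degree is at most $\deg F_t$.

(i) For large $t$, take $\gamma=240\sqrt A/t$, so that $\delta=1/(20\gamma)$. By (10), the first sample has a logit of size at least $1/(4\gamma)$. Hence $R_t\ge t/(960\sqrt A)$. On $[-R_t,R_t]$, the polynomial $s$ is within $1/5$ of $\tanh(z/2)$. Lemma C.1 gives $\deg s=\Omega(t)$.

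(ii) If the outputs always sum to one, the two entries of $V_t$ always sum to zero. So under either hypothesis, the difference of the outputs at a sample $x$ is $s(xv_t)$. Therefore
$$\omega_{t+1}=v_t-\frac\alpha4\big[s(v_t)-1+\gamma(3s(\gamma v_t)-1)\big].$$
For large $t$, put $\gamma_0=(960\sqrt A/(\alpha t))^{1/2}$, $R=1/(2\gamma_0)$, and $M=\max_{[-R,R]}|s|$. For $\gamma\in[\gamma_0,1/24]$ we have $\delta\le\alpha/80$. By (10), the bracket has size at most $1/5$.

The value $v_t$ is a polynomial in $\gamma$. By (10), it is below 25 at $\gamma=1/24$ and at least $R$ at $\gamma=\gamma_0$. It therefore takes every value $z\in[25,R]$, and for these $z$,
$$|s(z)-1|\le\frac15+\frac{3M+1}{24}\le\frac14+\frac M8.$$
Reversing all the labels gives the same bound for $|s(-z)+1|$.

If $M\le2$, then $s(25)-s(-25)\ge1\ge M/4$. If $M>2$, then $|s(z)|<3M/4$ for $25\le|z|\le R$, so $|s|$ attains $M$ inside $(-25,25)$. In both cases Lemma C.1 applies, and $\deg s\ge R/240=\Omega(\sqrt t)$. ∎
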